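# UP TO APPROXIMATION, SUPERHARMONICITY CHARACTERIZES THE RATE CURVES OF RELAXED PROJECTIONS ONTO SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Apply cyclically the relaxed projectors onto finitely many closed affine subspaces of a real Hilbert space, with a common parameter $\lambda\in\,]0,2[$. Kaczmarz's method and successive overrelaxation (SOR) for positive definite matrices are special cases. Bauschke and Edwards set out to understand how this iteration depends on $\lambda$. For two subspaces of a Euclidean space, the asymptotic convergence factor follows Young's unimodal curve. We ask which curves occur in general.

We prove that a nonzero continuous function is a locally uniform limit of convergence factors, with the number of subspaces and the dimension unrestricted, if and only if its negative logarithm extends to a nonnegative superharmonic function on the disc $|1-\lambda|<1$. Powers of SOR convergence factors have the same limits. At finitely many parameters, the rates can be prescribed exactly for hyperplanes, and up to a small common factor for SOR and for three subspaces. We also determine exactly the curves traced by the fixed point, when it is unique, in Euclidean spaces of dimension at least two.

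2020 *Mathematics Subject Classification.* Primary 47H09, 65F10; Secondary 15A22, 31A05.

*Key words and phrases.* convergence rate, Kaczmarz's method, projection, relaxation, SOR, superharmonic function.

## 1. Introduction

Our setting is the following:

$$X \text{ is a real Hilbert space}, \tag{1.1}$$

and

$$C_j=c_j+L_j\quad(1\le j\le N)\text{ are closed affine subspaces, with } c_j\in L_j^\perp \text{ and } L:=\textstyle\bigcap_j L_j\neq X. \tag{1.2}$$

For $\lambda\in\,]0,2[$, the composition of the relaxed projectors and its linear part are

$$\begin{aligned}Q_\lambda&:=\big((1-\lambda)\operatorname{Id}+\lambda P_{C_N}\big)\cdots\big((1-\lambda)\operatorname{Id}+\lambda P_{C_1}\big),\\ R_\lambda&:=\big(\operatorname{Id}-\lambda P_{L_N^\perp}\big)\cdots\big(\operatorname{Id}-\lambda P_{L_1^\perp}\big).\end{aligned} \tag{1.3}$$

If $y$ is a fixed point of $Q_\lambda$, then $Q_\lambda^nx-y=R_\lambda^n(x-y)$. The asymptotic speed of the iteration is therefore measured by the *convergence factor*

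$$\rho(\lambda):=\lim_{n\to+\infty}\|R_\lambda^nP_{L^\perp}\|^{1/n}\in[0,1], \tag{1.4}$$

or by the *rate* $-\log\rho(\lambda)$. When fixed points exist, $f_\lambda$ denotes the one of least norm.

**Fact 1.1** (Bauschke and Edwards [4, Theorems 5.6 and 6.4])**.** *Suppose that $L_1^\perp+\dots+L_N^\perp$ is closed, and let $x\in X$. For $\lambda\in\,]0,1]$, we have $\rho(\lambda)<1$ and $Q_\lambda^nx\to P_Lx+f_\lambda$. As $\lambda\to0^+$, these limits tend to the least squares solution nearest to $x$.*

This extends a result of Censor, Eggermont, and Gordon [5] and confirms a conjecture of De Pierro in this setting. For convex sets, the conjecture holds under further conditions [3] and fails in general [6].

The declared aim of [4] is broader: to understand $(Q_\lambda^nx)_{n\in\mathbb N}$ as a function of $\lambda$. That paper gives an upper bound for the curve $\rho$, and shows by planar examples that the curve $(f_\lambda)$ can be nonlinear. The question which curves are possible contains a classical special case.

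**Fact 1.2** (SOR)**.** *The spectral radii $\rho_A(\lambda)$ of the SOR iteration matrices of real symmetric positive definite $N\times N$ matrices $A$ are exactly the convergence factors of $N$ hyperplanes in $\mathbb R^N$ with $L=\{0\}$. They satisfy Kahan's bound $\rho_A(\lambda)\ge|1-\lambda|$.*

*Proof.* The matrices $A$ are the Gram matrices of the bases $a_1,\dots,a_N$ of $\mathbb R^N$. The $j$th SOR update subtracts $\lambda(Ae)_j/A_{jj}$ from the $j$th coordinate of the error $e$. In the variable $\sum_le_la_l$, this is the map $\operatorname{Id}-\lambda P_{\mathbb Ra_j}$. The bound follows from $\det R_\lambda=(1-\lambda)^N$. ☐

**Remark 1.3.** Earlier work on $\rho$ includes the following.

(i) Young [18] computed $\rho_A$ for consistently ordered matrices; see [17] for $p$-cyclic matrices. For two subspaces of a Euclidean space with Friedrichs angle $\gamma$, the same calculation shows that $\rho$ decreases up to $\lambda=2/(1+\sin\gamma)$ and increases afterwards; see also [7].

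(ii) Without such structure, upper bounds are available [4, 13, 14]. A recent study of the Kaczmarz spectrum is [10]. We know of no earlier description of the possible curves.

(iii) If a fixed linear operator is relaxed as a whole, the convergence factor is convex in the parameter; see, e.g., [1]. In (1.3), each projector is relaxed separately.

(iv) Our question is in the spirit of the description of all GMRES convergence curves by Greenbaum, Pták, and Strakoš [9], where the variable is the iteration number. For the use of subharmonic functions in the theory of linear iterations, see [12].

Set

$$s:=\frac{2-\lambda}{\lambda}\in\,]0,+\infty[\qquad\text{and}\qquad g(s,\tau):=\log\left|\frac{s+\tau}{s-\tau}\right|. \tag{1.5}$$

**Definition 1.4** (admissible functions)**.** A function $r\colon\,]0,2[\,\to[0,1]$ is *admissible* if $r\equiv0$ or if $r(\lambda)=e^{-u(s)}$, where

$$u(s)=\alpha s+\frac\beta s+\int_{]0,+\infty[}g(s,\tau)\,d\nu(\tau), \tag{1.6}$$

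$\alpha,\beta\ge0$, and $\nu$ is a positive Borel measure with $\int\min\{\tau,1/\tau\}\,d\nu(\tau)<+\infty$.

Equivalently, $r\equiv0$ or $-\log r$ extends to a nonnegative superharmonic function on the disc $|1-\lambda|<1$ (Theorem 3.1).

*Our goal is to determine, up to locally uniform approximation, all possible curves $\rho$, and to determine exactly the possible curves $(f_\lambda)$ in Euclidean space.* We obtain the following answers.

- A continuous function is a locally uniform limit of convergence factors if and only if it is admissible. Hyperplanes in Euclidean spaces suffice, and so do powers of SOR convergence factors (Theorem 6.1). No bound is placed on $N$ or on the dimension.
- At finitely many parameters, any positive rates are attained exactly by hyperplanes. After multiplication by any sufficiently small common factor, they are attained by SOR, and also by *three* subspaces (Theorem 6.2). Thus unimodality already fails for $N=3$.
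- Admissibility does restrict rates on intervals. If SOR has rate at least $c$ for all $s$ in some interval $[\sigma,2\sigma]$, then the Gauss–Seidel method has rate at least $c^2/98$ (Corollary 3.4).
- For $X=\mathbb R^d$, $d\ge2$, and $L=\{0\}$, the fixed point curves are exactly the finite sums $\operatorname{Re}\sum_k\frac{\lambda}{\lambda-\lambda_k}a_k$ with $|1-\lambda_k|=1$ and $a_k\in\mathbb C^d$ (Theorem 7.3).

Section 2 collects notation and tools, and Section 3 shows that admissibility is necessary. Section 4 computes the rates of nearly parallel subspaces. Section 5 uses these to realize the spectra of matrix pencils. The main results on rates follow in Section 6, and Section 7 treats fixed point curves.

## 2. Standing notation and auxiliary results

The variables $\lambda$ and $s$ are always related by (1.5), and we pass freely between them. This relation maps the disc $D:=\{\lambda\in\mathbb C:|1-\lambda|<1\}$ conformally onto the right half-plane. Spectra refer to complexifications. The letter $J$ denotes a compact interval in $]0,+\infty[$. For a square matrix $M$, we write

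$$\chi(M):=\min\{\operatorname{Re}w: w\text{ is an eigenvalue of }M\}. \tag{2.1}$$

Since $g(s,\tau)=2\operatorname{artanh}\min\{s/\tau,\tau/s\}$, we have

$$g(s,\tau)\ge2\min\{s/\tau,\tau/s\}. \tag{2.2}$$

**Fact 2.1** (Vesentini; see [15, Section 6.4])**.** *The logarithm of the spectral radius of a holomorphic operator-valued function on a domain is subharmonic or identically $-\infty$.*

**Fact 2.2** (Riesz and Herglotz; see [2, Chapters 1 and 4])**.** *Every nonnegative superharmonic function $u\not\equiv+\infty$ on the right half-plane has the form*

$$u(z)=\alpha\operatorname{Re}z+\int_{\mathbb R}\frac{\operatorname{Re}z}{|z-\mathrm iy|^2}\,d\nu_1(y)+\int_{\operatorname{Re}w>0}\log\left|\frac{z+\bar w}{z-w}\right|d\nu_2(w), \tag{2.3}$$

*where $\alpha\ge0$ and $\nu_1,\nu_2$ are positive Radon measures.*

The next observations follow directly from (1.3) and (1.4).

**Proposition 2.3.**

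(i) *Listing the subspaces $L_1,\dots,L_N$ cyclically $k$ times replaces $\rho$ by $\rho^k$.*

(ii) *If $(L_j)_{j\le N}$ in $X$ and $(L_j')_{j\le N}$ in $X'$ have convergence factors $\rho$ and $\rho'$, then $(L_j\times L_j')_{j\le N}$ has convergence factor $\max\{\rho,\rho'\}$. Likewise, $\rho_{A\oplus A'}=\max\{\rho_A,\rho_{A'}\}$.*

To treat the three terms in (1.6) together, put

$$\Gamma(s,\tau):=\tfrac12(\tau+\tau^{-1})g(s,\tau),\qquad\Gamma(s,0):=1/s,\qquad\Gamma(s,+\infty):=s. \tag{2.4}$$

The kernel $\Gamma$ is continuous from $]0,+\infty[\,\times[0,+\infty]$ to $]0,+\infty]$, and $\Gamma(s,\tau)\ge\min\{s,1/s\}$ by (2.2). The functions (1.6) are precisely the potentials

$$U^\mu(s):=\int\Gamma(s,\tau)\,d\mu(\tau)$$

of finite positive measures $\mu$ on the compact space $[0,+\infty]$. Replacing $\Gamma$ by $\min\{\Gamma,M\}$ and letting $M\to+\infty$ gives the usual principle of descent:

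$$\mu_n\overset{*}{\rightharpoonup}\mu,\quad s_n\to s\in\,]0,+\infty[\quad\Longrightarrow\quad\liminf_nU^{\mu_n}(s_n)\ge U^\mu(s). \tag{2.5}$$

## 3. Admissibility

**Theorem 3.1** (necessity)**.** *A function $r\not\equiv0$ is admissible if and only if $-\log r$ is the restriction of a nonnegative superharmonic function on $D$. Every convergence factor is admissible.*

*Proof.* The functions $\operatorname{Re}z$, $\operatorname{Re}(1/z)$, and $g(z,\tau)$ are nonnegative and superharmonic on the right half-plane. Hence (1.6) has the required extension.

Conversely, evaluate (2.3) at $z=s>0$. An atom of $\nu_1$ at $0$ contributes $\beta/s$, and the part of $\nu_2$ on the real axis already has the form (1.6). We sweep the remaining mass onto the real axis. The kernels are unchanged by $w\mapsto\bar w$ and $y\mapsto-y$, so it suffices to consider $w$ in the open first quadrant and $y>0$.

Regard $\log|(s+w)/(s-w)|$ as a function of $w^2$ in the upper half-plane. It is harmonic, and it vanishes at infinity and on the negative axis. It is continuous up to the boundary except for a logarithmic singularity at $s^2$. It is therefore the Poisson integral of its boundary values:

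$$\log\left|\frac{s+w}{s-w}\right|=\frac2\pi\int_0^{+\infty}g(s,\tau)\,\frac{\tau\operatorname{Im}(w^2)}{|\tau^2-w^2|^2}\,d\tau. \tag{3.1}$$

Dividing by $2\operatorname{Re}w$ and letting $w\to\mathrm iy$, we obtain

$$\frac s{s^2+y^2}=\frac2\pi\int_0^{+\infty}g(s,\tau)\,\frac{\tau y}{(\tau^2+y^2)^2}\,d\tau. \tag{3.2}$$

Both densities are positive and independent of $s$, so Tonelli's theorem yields (1.6). The integrability condition on $\nu$ follows from (2.2), because $u$ is finite at some $s>0$.

Finally, $\lambda\mapsto R_\lambda P_{L^\perp}$ is a polynomial. It has norm at most $1$ on $D$, since each factor of $R_\lambda$ equals $P_{L_j}+(1-\lambda)P_{L_j^\perp}$. For $\lambda\ne1$, the operator $R_\lambda$ is invertible on $L^\perp\ne\{0\}$, so $\rho(\lambda)>0$. Fact 2.1 now provides a nonnegative superharmonic extension of $-\log\rho$. ☐

**Proposition 3.2.** *A continuous pointwise limit $r$ of admissible functions is admissible.*

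*Proof.* We may assume that $r\not\equiv0$. Then $U^{\mu_n}\to u:=-\log r$ pointwise for some measures $\mu_n$, and $u$ is finite somewhere. The lower bound on $\Gamma$ shows that the masses of the $\mu_n$ are bounded. After passing to a subsequence, $\mu_n\overset{*}{\rightharpoonup}\mu$.

For each $J$, the functions $\Gamma(\cdot,\tau)$ are bounded in $L^2(J)$ uniformly in $\tau$, and so are the $U^{\mu_n}$. By uniform integrability, $\tau\mapsto\int_J\Gamma(s,\tau)\,ds$ is continuous and

$$\int_Ju=\lim_n\int_JU^{\mu_n}=\int_JU^\mu. \tag{3.3}$$

Fix $s$, take $J=[s-h,s+h]$, and let $h\to0^+$. The means of $u$ over $J$ tend to $u(s)$ because $r$ is continuous. We claim that the means of $U^\mu$ tend to $U^\mu(s)$. If $U^\mu(s)=+\infty$, this follows from (2.5). Otherwise, we use

$$\frac1{2h}\int_{s-h}^{s+h}\log\frac1{|x-\tau|}\,dx\le\log\frac1{|s-\tau|}+2,$$

which is checked separately for $|s-\tau|\ge2h$ and $|s-\tau|<2h$. It bounds the mean of $\Gamma(\cdot,\tau)$ by $\Gamma(s,\tau)+C$, with $C$ independent of $\tau$ and of $h\le s/4$. Dominated convergence proves the claim. Hence $u=U^\mu$. ☐

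**Proposition 3.3.** *Let $r$ be continuous and admissible, and fix $J$ and $\varepsilon>0$. Then there are finitely many functions $u_1,\dots,u_q$, each a finite sum $\sum_la_lg(\cdot,\tau_l)$ with $a_l,\tau_l>0$, such that*

$$\big|r-\exp(-\min\{u_1,\dots,u_q\})\big|<\varepsilon\quad\text{on }J. \tag{3.4}$$

*Proof.* If $r\equiv0$, take a large multiple of $g(\cdot,1)$. Otherwise write $r=\exp(-U^\mu)$ and fix $s_0\in J$.

There are finitely supported measures $\mu_n$ on $]0,+\infty[$ with $\mu_n\overset{*}{\rightharpoonup}\mu$ and $U^{\mu_n}(s_0)\to U^\mu(s_0)$. Indeed, if $U^\mu(s_0)=+\infty$, the second property follows from the first by (2.5). If $U^\mu(s_0)<+\infty$, then $\mu(\{s_0\})=0$. In that case, delete from $\mu$ a shrinking open interval around $s_0$ and discretize the remainder on the complement, where $\Gamma(s_0,\cdot)$ is finite and continuous.

By (2.5), the continuity of $r$, and the compactness of $J$, we have $\exp(-U^{\mu_n})<r+\varepsilon$ on $J$ for all large $n$. Fix such an $n$ for which also $\exp(-U^{\mu_n})>r-\varepsilon$ at $s_0$. The latter inequality persists on a neighbourhood of $s_0$. Finitely many of these neighbourhoods cover $J$. ☐

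**Corollary 3.4** (rates on intervals)**.** *Let $u$ have the form (1.6), and let $s,\sigma>0$. Then*

$$\frac1\sigma\int_\sigma^{2\sigma}u\le7\max\{\sigma/s,s/\sigma\}\,u(s). \tag{3.5}$$

*If $A$ is symmetric positive definite and $-\log\rho_A\ge c>0$ for all $s\in[\sigma,2\sigma]$, then $-\log\rho_A(1)\ge c^2/98$.*

*Proof.* We first verify that

$$\frac1\sigma\int_\sigma^{2\sigma}g(x,\tau)\,dx\le14\min\{\sigma/\tau,\tau/\sigma\}. \tag{3.6}$$

By scaling, let $\sigma=1$. For $\tau\notin[\frac12,4]$, use $2\operatorname{artanh}t\le3t$ on $[0,\frac12]$. For $\tau\in[\frac12,4]$, the integral is at most $\log6+1+\log2<\frac72$. This proves (3.6).

Together with (2.2), this gives (3.5) for each $g(\cdot,\tau)$. The inequality is clear for the functions $s$ and $1/s$, and it follows for $u$ by integration.

Now let $u=-\log\rho_A$ and $M=\max\{\sigma,1/\sigma\}$. Kahan's bound reads $u\le g(\cdot,1)$, so $c\le14/M$ by (3.6). Then (3.5) yields $u(1)\ge c/(7M)\ge c^2/98$. ☐

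## 4. Nearly parallel subspaces

We now perturb $N$ copies of a single subspace. The transversal motion is, to first order, the iteration for singletons in [4, Example 6.5]. It drives a slow motion along the subspace, which we compute.

Let $N\ge3$ be odd, and put

$$\omega:=e^{2\pi\mathrm i/N},\qquad\kappa_k:=\cot(\pi k/N)\quad\big(1\le k\le\tfrac{N-1}2\big).$$

Sums over $k$ in this section have this range. Let $Z_k$ be complex $m\times d$ matrices with no common nonzero real null vector. With real parts taken entrywise, define

$$B_j:=\frac1{\sqrt N}\operatorname{Re}\sum_k\omega^{jk}Z_k,\qquad G(s):=\operatorname{Re}\sum_k\frac{Z_k^*Z_k}{s-\mathrm i\kappa_k}, \tag{4.1}$$

and, for $\delta>0$,

$$L_j^\delta:=\{(x,\delta B_jx):x\in\mathbb R^d\}\subset\mathbb R^d\times\mathbb R^m\qquad(1\le j\le N). \tag{4.2}$$

**Theorem 4.1** (slow motion)**.** *The subspaces (4.2) have intersection $\{0\}$. Their convergence factor $\rho_\delta(\lambda)$ is continuous in $\delta$, and*

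$$-\delta^{-2}\log\rho_\delta(\lambda)\to\chi(G(s))\quad\text{as }\delta\to0^+, \tag{4.3}$$

*locally uniformly in $\lambda\in\,]0,2[$.*

*Proof.* Suppose that $y=\delta B_jx$ for all $j$. Since $\sum_jB_j=0$, we get $y=0$. Fourier inversion then gives $Z_kx=0$ for all $k$, so $x=0$. Thus $\rho_\delta(\lambda)$ is the spectral radius of the matrix $R_\lambda$, which depends continuously on $\delta$.

The matrices

$$Y_j:=\frac1{\sqrt N}\operatorname{Re}\sum_k\frac{\lambda\omega^k}{\omega^k-1+\lambda}\,\omega^{jk}Z_k$$

are $N$-periodic in $j$ and satisfy

$$Y_j=(1-\lambda)Y_{j-1}+\lambda B_j. \tag{4.4}$$

Since $\frac1\lambda+\frac1{\omega^k-1}=\frac12(s-\mathrm i\kappa_k)$, we have

$$\lambda(B_j-Y_{j-1})=\frac1{\sqrt N}\operatorname{Re}\sum_k\frac{2\omega^{jk}Z_k}{s-\mathrm i\kappa_k}.$$

No two indices $k$ add up to $N$. Orthogonality of characters therefore gives

$$\sum_{j=1}^N\lambda B_j^{\mathsf T}(B_j-Y_{j-1})=G(s). \tag{4.5}$$

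Fix $J$, and let $q<1$ be a positive upper bound for $|1-\lambda|$ when $s\in J$. Starting from $(x_0,y_0)$ in the unit ball, let $(x_j,y_j)$ be the point reached after $j$ relaxed projections. All these points lie in the unit ball. The constants below are uniform in $j$, in $s\in J$, and in the starting point.

Since $(L_j^\delta)^\perp=\{(-\delta B_j^{\mathsf T}e,e):e\in\mathbb R^m\}$, one step reads

$$\begin{gathered}x_j=x_{j-1}+\lambda\delta B_j^{\mathsf T}e_j,\qquad y_j=y_{j-1}-\lambda e_j,\\ e_j:=(\operatorname{Id}+\delta^2B_jB_j^{\mathsf T})^{-1}(y_{j-1}-\delta B_jx_{j-1}).\end{gathered} \tag{4.6}$$

Put $w_j:=y_j-\delta Y_jx_j$. From (4.4), (4.6), and $x_j-x_{j-1}=O(\delta)$, we obtain

$$w_j=(1-\lambda)w_{j-1}+O(\delta^2),\quad\text{and hence}\quad\|w_j\|=O(q^j+\delta^2). \tag{4.7}$$

Moreover,

$$x_j=x_{j-1}-\delta^2\lambda B_j^{\mathsf T}(B_j-Y_{j-1})x_{j-1}+O(\delta\|w_{j-1}\|+\delta^3).$$

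Summing over one sweep and using (4.5) gives

$$x_{(l+1)N}=\big(\operatorname{Id}-\delta^2G(s)\big)x_{lN}+O(\delta q^l+\delta^3). \tag{4.8}$$

Let $n:=\lfloor\delta^{-2}\rfloor$. The first $n$ powers of $\operatorname{Id}-\delta^2G(s)$ have norm at most $e^{\|G(s)\|}$, and the errors in (4.8) for $l<n$ add up to $O(\delta)$. Thus $x_{nN}=e^{-G(s)}x_0+O(\delta)$. Also, $y_{nN}=O(\delta)$ by (4.7). Consequently,

$$R_\lambda^n\to e^{-G(s)}\oplus0\quad\text{uniformly for }s\in J.$$

The spectral radius is uniformly continuous on bounded sets of matrices of fixed order. Hence $\rho_\delta^n\to e^{-\chi(G)}$ uniformly on $J$, and (4.3) follows. ☐

## 5. Pencils

**Definition 5.1.** A *pencil* is a matrix function $s\mapsto sH+K$, where $H$ is real symmetric positive semidefinite and $K$ is real skew-symmetric. Its *profile* is $v(s):=\chi(sH+K)$. The pencil is *narrow* if the Hermitian matrix $H-\mathrm i\sqrt3K$ is positive semidefinite.

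**Proposition 5.2.** *Profiles are continuous and nonnegative. Their class contains $v(s)=s$ and is closed under nonnegative multiples, finite sums, and finite minima. The same holds for profiles of narrow pencils.*

*Proof.* Eigenvalues vary continuously, and $\operatorname{Re}\langle(sH+K)x,x\rangle\ge0$. Minima are realized by direct sums. Sums are realized by the Kronecker sum $M\otimes\operatorname{Id}+\operatorname{Id}\otimes M'$, whose eigenvalues are all sums of an eigenvalue of $M$ and one of $M'$. Both operations preserve narrowness. ☐

The following pencil is a discrete version of the integration operator, whose real part has rank one; compare [8].

**Example 5.3** (approximating the kernel)**.** Let $\tau>0$ and $m\ge2$. Define $m\times m$ matrices by $H_{jl}=1$ and $K_{jl}=\tau\operatorname{sign}(j-l)$. The profile $v_m(s):=(2m/\tau)\chi(sH+K)$ satisfies

$$2m\tanh\frac{g(s,\tau)}{2m}\le v_m(s)\le\frac{2m}{\cos^2(\pi/2m)}\tanh\frac{g(s,\tau)}{2m}. \tag{5.1}$$

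In particular, $e^{-av_m}\to e^{-ag(\cdot,\tau)}$ uniformly for every $a>0$.

*Proof.* The matrix with entries $x$ on, $b$ below, and $c\neq b$ above the diagonal has determinant $\big(b(x-c)^m-c(x-b)^m\big)/(b-c)$. Hence

$$\det(w\operatorname{Id}-sH-K)=\frac{(s+\tau)(w-\tau)^m-(s-\tau)(w+\tau)^m}{2\tau}.$$

The eigenvalues are therefore $w=\tau(1+\xi)/(1-\xi)$, where $\xi^m=(s-\tau)/(s+\tau)$. Thus

$$|\xi|=e^{-g(s,\tau)/m}\qquad\text{and}\qquad\operatorname{Re}w=\tau\frac{1-|\xi|^2}{|1-\xi|^2}.$$

Every root satisfies $|1-\xi|\le1+|\xi|$. Some root lies within angle $\pi/m$ of the negative axis, and it satisfies $|1-\xi|\ge(1+|\xi|)\cos(\pi/2m)$. This proves (5.1). ☐

**Corollary 5.4.** *Let $r$ be continuous and admissible, and fix $J$ and $\varepsilon>0$. Then some profile $v$ satisfies $|r-e^{-v}|<\varepsilon$ on $J$.*

*Proof.* Apply Proposition 3.3 with $\varepsilon/2$, replace each kernel by the profile from Example 5.3 with $m$ large, and use Proposition 5.2. ☐

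We next pass from pencils to subspaces. For SOR, the number of hyperplanes must equal the dimension, and (4.1) then produces the *inverse* of a pencil. A large imaginary shift of the spectrum overcomes this difficulty.

**Proposition 5.5** (realization by SOR)**.** *Let $v$ be a profile, and fix $J$ and $\varepsilon>0$. Then there are symmetric positive definite matrices $A_\delta$ of fixed order, depending continuously on $\delta>0$, and a function $\tilde v$ such that*

$$|\tilde v-v|<\varepsilon\ \text{ on }J\qquad\text{and}\qquad-\delta^{-2}\log\rho_{A_\delta}\to\tilde v\ \text{ uniformly on }J\text{ as }\delta\to0^+.$$

*Proof.* Let $v(s)=\chi(sH+K)$, with matrices of order $n$. Adding a small multiple of $\operatorname{Id}$ to $H$ changes $v$ arbitrarily little on $J$, so we assume that $H$ is positive definite. For $\eta>0$, consider the pencil

$$sH'+K':=\eta^{-2}\left((sH+K)\otimes\operatorname{Id}_2+\operatorname{Id}_n\otimes\begin{pmatrix}0&-\eta\\\eta&0\end{pmatrix}\right).$$

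The eigenvalues of its inverse are $\eta^2/(w\pm\mathrm i\eta)$, where $w$ ranges over the eigenvalues of $sH+K$. Their real parts are $\eta^2\operatorname{Re}w/|w\pm\mathrm i\eta|^2$. Hence

$$\chi\big((sH'+K')^{-1}\big)\to v(s)\quad\text{uniformly on }J\text{ as }\eta\to+\infty. \tag{5.2}$$

Fix $\eta$ so that the error in (5.2) is less than $\varepsilon$.

The matrix $H'^{-1/2}K'H'^{-1/2}$ is skew-symmetric of order $2n$. Under a suitable isometric identification of $\mathbb R^{2n}$ with $\mathbb C^n$, it acts by multiplying the coordinates by $-\mathrm it_1,\dots,-\mathrm it_n$, where $t_l\ge0$. Let the complex row vector $z_l$ give the $l$th coordinate $z_lx$ of $H'^{-1/2}x$. Then

$$(sH'+K')^{-1}=\operatorname{Re}\sum_{l=1}^n\frac{z_l^*z_l}{s-\mathrm it_l}, \tag{5.3}$$

and the $z_l$ have no common nonzero real null vector.

For large odd $N$, we can replace the $t_l$ by nearby *distinct* numbers $\kappa_{k_l}$ while keeping the error below $\varepsilon$. Put $Z_{k_l}:=z_l$. For every unused index $k\le(N-1)/2$, adjoin two new real coordinates and let $Z_k$ be the row $c(1,\mathrm i)$ on them. Extend all rows by zeros.

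The resulting matrix $G(s)$ in (4.1) is the direct sum of the perturbed matrix (5.3) and of $2\times2$ blocks whose eigenvalues have real part $c^2s/(s^2+\kappa_k^2)$. For large $c$, these blocks do not affect $\tilde v:=\chi(G)$ on $J$.

Here $d=N-1$ and $m=1$, so (4.2) consists of $N$ hyperplanes in $\mathbb R^N$. Let $A_\delta$ be the Gram matrix of their normals $(-\delta B_j^{\mathsf T},1)$, and apply Theorem 4.1 and Fact 1.2. ☐

**Proposition 5.6** (realization by three subspaces)**.** *Let $v$ be the profile of a narrow pencil with $H$ positive definite. Then there are triples of subspaces of a fixed Euclidean space whose convergence factors $\rho_\delta$ are continuous in $\delta>0$ and satisfy, locally uniformly,*

$$-\delta^{-2}\log\rho_\delta\to\frac{v(s)}{s^2+1/3}\quad\text{as }\delta\to0^+.$$

*Proof.* Take $N=3$, so that $\kappa_1=1/\sqrt3$, and let $Z_1:=(H-\mathrm i\sqrt3K)^{1/2}$. For real $x\ne0$, we have $\|Z_1x\|^2=\langle Hx,x\rangle>0$. Formula (4.1) gives $G(s)=(sH+K)/(s^2+1/3)$, and Theorem 4.1 applies. ☐

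The pencils in Example 5.3 are not narrow. To obtain narrow ones we use fractional powers, a known source of sectorial operators with one-point spectrum; compare [11].

**Example 5.7** (separating two parameters)**.** Let $s_0,s_1>0$ be distinct, and let $\varepsilon>0$. Then some narrow pencil has a profile with $v(s_0)=s_0$ and $v(s_1)<\varepsilon$.

*Proof.* Put $a:=s_0/s_1\ne1$. As $p\to+\infty$,

$$\theta_p:=p\arctan\Big(a\tan\frac\pi{2p}\Big)=\frac{a\pi}2+\frac{a(1-a^2)\pi^3}{24p^2}+O(p^{-4}).$$

Thus $\theta_p$ tends to $a\pi/2$ and eventually differs from it. We can therefore fix an integer $p\ge2$ with

$$\cos\theta_p\ne0\qquad\text{and}\qquad\sqrt3\,s_0\tan(\pi/2p)\le1. \tag{5.4}$$

For a continuous function $\psi$ on the unit circle, let $[\psi]$ be its mean and $T_m(\psi):=(\hat\psi(j-l))_{j,l=1}^m$ its Toeplitz matrix. Let $b\in\,]0,1[$ and $F(\zeta):=(1-b\zeta)^{1/p}$. Then $V:=T_m(F)$ is real and lower triangular, with unit diagonal. Set

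$$H:=\tfrac12(V+V^{\mathsf T})=T_m(\operatorname{Re}F),\qquad K:=\tfrac{s_0}2(V-V^{\mathsf T})=T_m(\mathrm is_0\operatorname{Im}F).$$

Since $|\arg F|\le\pi/2p$, condition (5.4) shows that $H$ and $H-\mathrm i\sqrt3K=T_m(\operatorname{Re}F+\sqrt3s_0\operatorname{Im}F)$ are positive semidefinite. The pencil is thus narrow. From $s_0H+K=s_0V$ we get $v(s_0)=s_0$.

Next, $s_1H+K=T_m(\varphi)$, where $\varphi:=s_1\operatorname{Re}F+\mathrm is_0\operatorname{Im}F$. We claim that

$$\tfrac1m\operatorname{tr}T_m(\varphi)^{-p}\to[\varphi^{-p}]\quad\text{as }m\to+\infty. \tag{5.5}$$

If $\psi$ is a trigonometric polynomial and $k\in\mathbb N$, all but a bounded number of diagonal entries of $T_m(\psi)^k$ equal $[\psi^k]$. Since $\|T_m(\psi)\|\le\|\psi\|_\infty$, it follows that $\frac1m\operatorname{tr}T_m(\psi)^k\to[\psi^k]$ for every continuous $\psi$. As $\operatorname{Re}\varphi>0$, there is $\gamma>0$ with $\|1-\gamma\varphi\|_\infty<1$. Expanding $T_m(\varphi)^{-p}$ in powers of $T_m(1-\gamma\varphi)$ gives a series that converges uniformly in $m$. This proves (5.5).

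Write $1-b\zeta=te^{\mathrm i\vartheta}$ with $t>0$ and $|\vartheta|<\pi/2$. Then

$$\varphi^{-p}=t^{-1}h(\vartheta),\quad\text{where}\quad h(\vartheta):=\big(s_1\cos(\vartheta/p)+\mathrm is_0\sin(\vartheta/p)\big)^{-p}.$$

The function $\operatorname{Re}h$ is smooth and even on $[-\pi/2,\pi/2]$. Hence $|\operatorname{Re}h(\vartheta)-\operatorname{Re}h(\pi/2)|\le C\cos\vartheta$, with $C$ independent of $b$. Because $[t^{-1}\cos\vartheta]=\operatorname{Re}[(1-b\zeta)^{-1}]=1$, we obtain

$$\big|\operatorname{Re}[\varphi^{-p}]-[t^{-1}]\operatorname{Re}h(\pi/2)\big|\le C.$$

By (5.4), $\operatorname{Re}h(\pi/2)\ne0$, while $[t^{-1}]\to+\infty$ as $b\to1^-$. Choose $b$ with $|[\varphi^{-p}]|>\varepsilon^{-p}$. For large $m$, (5.5) then forces $T_m(\varphi)$ to have an eigenvalue of modulus less than $\varepsilon$. Therefore $v(s_1)<\varepsilon$. ☐

## 6. Main results

**Theorem 6.1** (characterization of rate curves)**.** *Let $r\colon\,]0,2[\,\to[0,1]$ be continuous. Then the following are equivalent.*

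(i) *$r$ is admissible.*

(ii) *$r$ is a locally uniform limit of functions $\rho_{A_n}^{k_n}$, where the $A_n$ are symmetric positive definite matrices and the $k_n$ are positive integers.*

(iii) *$r$ is a locally uniform limit of convergence factors of finite lists of hyperplanes in Euclidean spaces.*

(iv) *$r$ is a pointwise limit of convergence factors of finite lists of closed subspaces of Hilbert spaces.*

*Proof.* (i)⇒(ii): Fix $J$ and $\varepsilon>0$. Take $v$ from Corollary 5.4, and then $\tilde v$ and $A_\delta$ from Proposition 5.5. With $\delta=k^{-1/2}$, we have $\rho_{A_\delta}^k\to e^{-\tilde v}$ uniformly on $J$ as $k\to+\infty$. Both $v$ and $\tilde v$ are nonnegative, so $|r-\rho_{A_\delta}^k|<3\varepsilon$ on $J$ for large $k$. Now let $J$ exhaust $]0,+\infty[$ and let $\varepsilon\to0^+$.

(ii)⇒(iii): Use Fact 1.2 and Proposition 2.3(i).

(iii)⇒(iv): This is immediate.

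(iv)⇒(i): Use Theorem 3.1 and Proposition 3.2. ☐

At finitely many parameters, no approximation is needed.

**Theorem 6.2** (exact interpolation)**.** *Let $\lambda_1,\dots,\lambda_q\in\,]0,2[$ be distinct, and let $u_1,\dots,u_q\in\,]0,+\infty[$. Then the equations*

$$-\log\rho(\lambda_l)=\varepsilon u_l\qquad(1\le l\le q) \tag{6.1}$$

*are satisfied*

(i) *by three subspaces of a Euclidean space, for every sufficiently small $\varepsilon>0$;*

(ii) *by SOR for a symmetric positive definite matrix, for every sufficiently small $\varepsilon>0$;*

(iii) *by a finite list of hyperplanes in a Euclidean space, for $\varepsilon=1$.*

*Proof.* (i)&(ii): Let $s_l$ correspond to $\lambda_l$. Fix $l$ and $\eta>0$. For each $k\ne l$, Example 5.7 provides a narrow pencil whose profile satisfies $v_k(s_k)=s_k$ and $v_k(s_l)<\eta$. By Proposition 5.2,

$$v(s):=\eta s+\sum_{k\ne l}v_k(s)$$

is the profile of a narrow pencil, whose matrix $H$ is positive definite. We have $0<v(s_l)\le(s_l+q)\eta$, and $v(s_k)\ge s_k$ for $k\ne l$. For small $\eta$, both $h=v$ and $h=v/(s^2+1/3)$ therefore satisfy

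$$h(s_l)>0\qquad\text{and}\qquad\frac{h(s_l)}{u_l}<\frac{h(s_k)}{u_k}\quad(k\ne l). \tag{6.2}$$

These inequalities survive small perturbations and multiplication of $h$ by positive constants. Apply Proposition 5.6 for (i), and Proposition 5.5 for (ii). In either case we obtain a family whose rates $h_\delta:=-\log\rho_\delta$ satisfy (6.2) for all $\delta$ in some interval $]0,\delta_0]$.

For small $\delta_0$, the function $\delta\mapsto h_\delta(s_l)$ is positive, finite, and continuous on this interval, and it tends to $0$ as $\delta\to0^+$. It thus takes the value $\varepsilon u_l$ for every sufficiently small $\varepsilon$. For the corresponding $\delta$, (6.2) gives $h_\delta(s_k)>\varepsilon u_k$ whenever $k\ne l$.

Carry out this construction for every $l$ with the same $\varepsilon$, and take the direct sum. By Proposition 2.3(ii), its rate is the minimum of the $q$ rates. This gives (6.1).

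(iii): Apply (ii) with $\varepsilon=1/k$ for a large integer $k$, and use Proposition 2.3(i). ☐

**Example 6.3.**

(i) Alternating large and small $u_l$ in Theorem 6.2 produces any prescribed number of local minima of $\rho$, or more, both for SOR and for three subspaces. Similarly, the rate at $\lambda=0.1$ can be a million times the rates at $\lambda=0.09$, $0.11$, $1$, and $1.9$.

(ii) The function $\exp(-s^\gamma)$ is a limit of convergence factors if and only if $|\gamma|\le1$. Indeed, $\operatorname{Re}z^\gamma$ is nonnegative and harmonic on the right half-plane when $|\gamma|\le1$, and (3.5) fails when $|\gamma|>1$.

**Remark 6.4.** Kahan's bound shows that the powers in Theorem 6.1(ii) and the factor $\varepsilon$ in Theorem 6.2(ii) cannot be omitted. They do not affect the ratios between rates at different parameters. We have not determined the closure of the SOR curves without powers, nor the closure for a fixed $N\ge3$. All statements concern asymptotic rates, and the dimensions in our constructions may be large.

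## 7. Fixed point curves

We conclude with the curves $(f_\lambda)$. In this section, $X=\mathbb R^d$ with $d\ge2$. If $L=\{0\}$, then $\|R_\lambda\|<1$ for $\lambda\in\,]0,2[$, so $f_\lambda$ is the unique fixed point of $Q_\lambda$.

In the variable $z=1-\lambda$, a relaxed linear projector is a Blaschke–Potapov factor $P_M+zP_{M^\perp}$. We need the classical factorization into such factors; see, e.g., [16, Chapter 14].

**Fact 7.1.** *Let $W$ be a real $d\times d$ matrix polynomial that is unitary on $|z|=1$, with $W(1)=\operatorname{Id}$. Then $W$ is a product of factors $P_M+zP_{M^\perp}$, where the $M$ are subspaces of $\mathbb R^d$.*

*Proof.* Let $W=\sum_{k=0}^nW_kz^k$ with $n\ge1$. Unitarity gives $W_0^{\mathsf T}W_n=0$. For $M:=(\operatorname{ran}W_n)^\perp$, the product $(P_M+z^{-1}P_{M^\perp})W$ is a polynomial of lower degree with the same properties. Induction on $n$ completes the proof. ☐

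**Proposition 7.2.** *Let $\zeta_1,\dots,\zeta_q$ be distinct points of the closed upper unit semicircle, and let $a_1,\dots,a_q\in\mathbb C^d$. Then there are subspaces $L_1,\dots,L_N$ of $\mathbb R^d$ with $L=\{0\}$ and $R_{1-\zeta_k}a_k=a_k$ for every $k$.*

*Proof.* Call $U$ a *loop* if it is a real matrix Laurent polynomial that is unitary on $|z|=1$ and satisfies $U(\pm1)=\operatorname{Id}$. We shall make $z\mapsto R_{1-z}$ a loop, so we may discard the points $\zeta_k=\pm1$.

*Step 1.* Let $e,e'\in\mathbb R^d$ be orthonormal, and let $w_1,\dots,w_q$ be unimodular. We construct a loop $U$ such that $U(\zeta_k)$ multiplies $e$ by $w_k$, multiplies $e'$ by $\bar w_k$, and fixes $\{e,e'\}^\perp$. Its degree will be at most a number $n_0$ independent of the $w_k$.

Let $E$ consist of $\pm1$, the $\zeta_k$, and their conjugates. Let $p_0$ be the Hermite interpolation polynomial with

$$p_0(\pm1)=1,\qquad p_0(\zeta_k)=w_k,\qquad p_0(\bar\zeta_k)=\bar w_k,\qquad p_0'=0\text{ on }E.$$

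By uniqueness, its coefficients are real. On the circle, $\psi(z):=\prod_{\zeta\in E}\big(|z-\zeta|^2/4\big)$ is a real Laurent polynomial with values in $[0,1]$, and it is comparable to $d(z,E)^2$. Hence $|p_0|\le1+n_1\psi$ on the circle, for an integer $n_1$ independent of the $w_k$.

Thus $p:=(1-\psi)^{n_1}p_0$ satisfies $|p|\le1$ on the circle and agrees with $p_0$ on $E$. The Fejér–Riesz theorem gives a real polynomial $h$, of bounded degree, with $|p|^2+|h|^2=1$ on the circle. In particular, $h=0$ on $E$. Take

$$U(z):=\begin{pmatrix}p(z)&-h(1/z)\\h(z)&p(1/z)\end{pmatrix}$$

on $\operatorname{span}\{e,e'\}$, and the identity on its complement.

*Step 2.* Let $e_1,\dots,e_d$ be the standard basis. We find a loop $V$ with $V(\zeta_k)a_k\in\mathbb Ce_1$ for all $k$, by eliminating the coordinates $l=2,\dots,d$ in turn. Step 1 with the pair $e_1,e_l$ brings coordinates $1$ and $l$ of the $k$th vector to the form $\gamma_k(\cos\vartheta_k,\mathrm i\sin\vartheta_k)$, with $\gamma_k\in\mathbb C$ and $\vartheta_k\in\mathbb R$. Step 1 with the pair $(e_1\pm e_l)/\sqrt2$ and $w_k=e^{-\mathrm i\vartheta_k}$ then brings them to $(\gamma_k,0)$.

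*Step 3.* Fix an even integer $n>n_0+2\deg V$. Take $U$ from Step 1 with the pair $e_1,e_2$ and $w_k=\zeta_k^{-n}$. Then

$$W(z):=z^nV(1/z)^{\mathsf T}U(z)V(z)$$

is a polynomial loop with $W(\zeta_k)a_k=a_k$ and $W(0)=0$. Fact 7.1 gives subspaces with $R_\lambda=W(1-\lambda)$. Since $R_1=0$, we have $L=\{0\}$. ☐

**Theorem 7.3** (characterization of fixed point curves)**.** *Let $d\ge2$. A map $]0,2[\,\to\mathbb R^d\colon\lambda\mapsto f_\lambda$ is the fixed point curve of a finite list of affine subspaces of $\mathbb R^d$ with $L=\{0\}$ if and only if*

$$f_\lambda=\operatorname{Re}\sum_{k=1}^q\frac{\lambda}{\lambda-\lambda_k}\,a_k \tag{7.1}$$

*for some $a_k\in\mathbb C^d$ and $\lambda_k\in\mathbb C$ with $|1-\lambda_k|=1$. Every such curve is produced by hyperplanes.*

*Proof.* Write $\Pi_j:=P_{L_j^\perp}$.

Suppose first that $(f_\lambda)$ is a fixed point curve. Let $v_j\in L_j^\perp$ be the $j$th step of the sweep that starts at $f_\lambda$. Then

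$$v_j=\lambda\Big(c_j-\Pi_j\big(f_\lambda+\textstyle\sum_{l<j}v_l\big)\Big)\qquad\text{and}\qquad\sum_jv_j=0. \tag{7.2}$$

Let $\mathbf Y:=L_1^\perp\times\dots\times L_N^\perp$. Define the injective map $\mathbf B\colon X\to\mathbf Y$ and the skew-symmetric operator $\mathbf K$ on $\mathbf Y$ by

$$\mathbf Bx:=(\Pi_jx)_j,\qquad(\mathbf K\mathbf v)_j:=\Pi_j\Big(\sum_{l<j}v_l-\sum_{l>j}v_l\Big).$$

Then (7.2) becomes

$$(s+\mathbf K)\mathbf v=2\mathbf c-2\mathbf Bf_\lambda,\qquad\mathbf B^*\mathbf v=0. \tag{7.3}$$

Let $\mathbf P$ be the projector onto $\ker\mathbf B^*$, and let $\mathbf K_0$ be the compression of $\mathbf K$ to this kernel. Applying $\mathbf P$ and $\mathbf B^*$ to (7.3) gives

$$f_\lambda=(\mathbf B^*\mathbf B)^{-1}\mathbf B^*\big(\mathbf c-\mathbf K(s+\mathbf K_0)^{-1}\mathbf P\mathbf c\big).$$

Diagonalizing $\mathbf K_0$ expresses $f_\lambda$ as a constant plus vector multiples of functions $1/(s-\mathrm i\kappa)$ with $\kappa\in\mathbb R$. Such a function is a multiple of $\lambda/(\lambda-\lambda_*)$, where $\lambda_*:=2/(1+\mathrm i\kappa)$ satisfies $|1-\lambda_*|=1$. The constant corresponds to $\lambda_*=0$. This proves (7.1).

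Conversely, let (7.1) be given. After conjugating and merging terms, the points $\zeta_k:=1-\lambda_k$ are distinct and lie on the closed upper semicircle. Take the subspaces from Proposition 7.2, and set

$$y_{k,0}:=a_k,\qquad y_{k,j}:=y_{k,j-1}-\lambda_k\Pi_jy_{k,j-1},\qquad c_j:=\operatorname{Re}\sum_k\Pi_jy_{k,j-1}.$$

The $c_j\in L_j^\perp$ do not depend on $\lambda$, and $y_{k,N}=a_k$. Put $\varphi_k:=\lambda/(\lambda-\lambda_k)$ and $x_j:=\operatorname{Re}\sum_k\varphi_ky_{k,j}$. The identity $-\lambda_k\varphi_k=\lambda(1-\varphi_k)$ yields

$$x_j-x_{j-1}=\lambda(c_j-\Pi_jx_{j-1})=\lambda(P_{C_j}x_{j-1}-x_{j-1}).$$

Since $x_0=x_N=f_\lambda$, we conclude that $Q_\lambda f_\lambda=f_\lambda$.

Finally, write each $C_j\ne X$ as an intersection of hyperplanes with mutually orthogonal normals. Their relaxed projectors compose to the relaxed projector onto $C_j$, so hyperplanes suffice. ☐

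**Remark 7.4.** By Fact 1.1, the terms of (7.1) with $\lambda_k=0$ give the least squares solution. The formulas in [4, Example 6.7] fit the theorem as follows. The linear curves there have the single pole $\lambda=2$. The nonlinear ones have denominator $16-16\lambda+5\lambda^2$, whose roots $(8\pm4\mathrm i)/5$ lie on the circle $|1-\lambda|=1$. By Theorem 7.3, lines in the plane produce every finite conjugation-symmetric set of nonzero simple poles on this circle, with arbitrary conjugation-symmetric residues.
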